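\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\reg}{\mathrm{Regret}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of Efficient Exploration via Randomized Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the $\tilde O(\sqrt{H^3SAT})$ bound of Osband, Van Roy and Wen on the expected regret of tabular randomized least-squares value iteration (RLSVI). Earlier proofs obtain optimism from a comparison between Gaussian and Dirichlet distributions. We observe instead that the variance RLSVI gives up on receiving one more sample pays for the fluctuation that sample causes. The only property of the Dirichlet distribution that we need is the formula for its posterior mean. The bound has explicit constants and holds for a wider range of parameters than the original. We also show by example that its lower-order term cannot be dropped.
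\end{abstract}

\section{Introduction}

A reinforcement learning agent can explore by acting greedily with respect to a randomly perturbed estimate of the value function. RLSVI does this with Gaussian perturbations. The main theorem of \citet{ovw} bounds its expected regret by $\tilde O(\sqrt{H^3SAT})$ in a tabular problem with a Dirichlet prior, $S$ states, $A$ actions, episodes of length $H$ and $T$ time steps. In this paper we give a simpler proof.

The difficult step is optimism: on average, the perturbed value must be at least the true optimal value. Our argument is a thought experiment. Give the algorithm an endless supply of free samples, one state-action pair at a time, starting from the last period. Each sample moves an estimate by a bounded amount, with no upward drift, and removes some Gaussian noise. The value is a convex increasing function of that estimate, and the noise removed is worth more than the movement added. So the expected value never rises, and in the limit it is the expected true value. The rest of the proof is a telescoping sum.

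The original argument rests on a Gaussian--Dirichlet dominance lemma, also presented by \citet{dominance}. That lemma is proved by coupling Gamma variables to pass to a Beta distribution, and then counting the crossings of two densities in three parameter regions. \citet{deep} give a fuller and more streamlined analysis of a variant whose regularization is matched to the prior. It combines a Gaussian--Dirichlet lemma (their Lemma~4) with a recursive ordering of Bellman operators. Up to constants, such a lemma can also be assembled from the sub-Gaussianity of the Dirichlet distribution \citep{elder,marchal} and a sub-Gaussian comparison theorem \citep{tarbouriech,vanhandel,zhang,song}. Our proof invokes none of these results. It also needs no separate step to reconcile the regularization of RLSVI with the prior. The worst-case analyses of \citet{russo} and \citet{agrawal} use larger noise and give larger bounds.

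The closest earlier idea is that of \citet{elder}, who shows that the Beta distribution is sub-Gaussian by applying Azuma's inequality to the posterior means after further samples. We apply the same device to the estimates of RLSVI, with convex test functions in place of exponentials. Replacing one random input at a time is Lindeberg's method. The split of regret into optimism and concentration is taken from \citet{ovw}, and the telescoping and counting steps are standard \citep{jaksch,psrl}.

\section{Episodic reinforcement learning}

An MDP $\Mc$ has $S$ states, $A$ actions and periods $h=0,\dots,H-1$. Episode $l$ starts from a state $s_{l0}$ drawn independently from a fixed distribution. We write $x=(s,a,h)$ for a state, action and period. A visit to $x$ produces an \emph{outcome} $(r,s')$, made up of a reward $r\sim R_x$ in $\{-1,0\}$ and an independent next state $s'\sim P_x$.\footnote{As in the tabular analysis of \citet[Section~5]{ovw}, there is one reward per period and no separate terminal reward.} The optimal values are given by $V^*_H=0$ and
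\begin{equation}\label{eq:true}
Q^*_h(s,a)=\E_{\Mc}\big[r+V^*_{h+1}(s')\big],\qquad V^*_h(s)=\max_a Q^*_h(s,a).
\end{equation}
Let $s_{lh},a_{lh},r_{lh}$ be the state, action and reward in period $h$ of episode $l$, and let $\Hc_l$ be the history before episode $l$. The regret over $L$ episodes, or $T=LH$ steps, is
\[
\reg(T,\Mc)=\sum_{l=0}^{L-1}\E_{\Mc}\Big[V^*_0(s_{l0})-\sum_{h=0}^{H-1}r_{lh}\Big].
\]

\section{Randomized value functions}

RLSVI has parameters $\lambda,\sigma>0$, and we put $\kappa=\lambda\sigma^2$. Given outcomes $(r^{(1)},s^{(1)}),\dots,(r^{(k)},s^{(k)})$ at $x$ and a vector $v\in\Real^S$, define the regularized average
\[
m_k(v)=\frac{1}{k+\kappa}\sum_{i=1}^k\big(r^{(i)}+v(s^{(i)})\big).
\]
With tabular features $\Phi_h=I$, the regression in Algorithm~1 of \citet{ovw} is diagonal. In episode $l$ it reduces to $\tilde V^l_H=0$ and
\begin{equation}\label{eq:rlsvi}
\tilde Q^l_h(s,a)=m_n(\tilde V^l_{h+1})+\frac{\sigma\,\xi^l_x}{\sqrt{n+\kappa}},\qquad
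\tilde V^l_h(s)=\max_a\tilde Q^l_h(s,a).
\end{equation}
Here $n$ is the number of earlier visits to $x=(s,a,h)$, and the $\xi^l_x$ are fresh independent standard normals. The exception is episode $0$, where the algorithm takes $\xi^0_x=0$ and hence $\tilde Q^0=0$. Throughout episode $l$ the agent acts greedily with respect to $\tilde Q^l$.

\section{Provably efficient tabular learning}

Under the prior, all the vectors $R_x\sim\mathrm{Dirichlet}(\alpha^R_x)$ and $P_x\sim\mathrm{Dirichlet}(\alpha^P_x)$ are independent. Let $\beta$ be the largest of the total masses $\one^\top\alpha^R_x$ and $\one^\top\alpha^P_x$.

\begin{theorem}\label{thm:main}
Suppose that $\sigma\ge H$ and $\kappa=\lambda\sigma^2\ge\beta$. Then, with $z=\sqrt{2\log(2SAT)}$,
\begin{equation}\label{eq:main}
\E[\reg(T,\Mc)]\le 2\sigma z\sqrt{HSAT}
+H^2SA\Big(1+\frac{z}{\sqrt\lambda}\Big)\Big(1+\kappa\log\big(1+\tfrac{T}{\kappa}\big)\Big).
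\end{equation}
In particular, \eqref{eq:main} holds whenever $\lambda\ge\max_x(\one^\top\alpha^R_x+\one^\top\alpha^P_x)$ and $\sigma\ge\sqrt{H^2+1}$. For $\sigma=\sqrt{H^2+1}$ the first term is at most $4\sqrt{H^3SAT\log(2SAT)}$ and the second is polylogarithmic in $T$, so that
\[
\E[\reg(T,\Mc)]\le\tilde O\big(\sqrt{H^3SAT}\big).
\]
\end{theorem}

This contains Theorem~1 of \citet{ovw}, with $\tilde O$ read as in their proof. That proof sets $\lambda$ and $\sigma$ at their thresholds and discards a prior-dependent term that is logarithmic in $T$. For those parameters and $\lambda\ge1$, our second term is $\tilde O(\lambda H^4SA)$, whereas the one displayed in their sketch is $\tilde O(\lambda H^2SA)$. Appendix~\ref{app:necessary} shows that the smaller term is incorrect and that the factor $H^4$ really occurs. It also shows that any bound must depend on $\lambda$ and $\sigma$. The proof of Theorem~\ref{thm:main} does not use the appendix.

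\subsection{Preliminaries}

We need two elementary facts. In the language of \citet{ovw}, the first says that a Gaussian is stochastically optimistic for a bounded variable. Comparisons of this kind are well known, and the opening step is due to \citet{hoeffding}.

\begin{lemma}\label{lem:bounded}
Let $X$ take values in an interval of length $b>0$, with $\E X\le0$, and let $G\sim N(0,1)$. Then $\E u(X)\le\E u(bG)$ for every convex nondecreasing $u:\Real\to\Real$.
\end{lemma}

\begin{proof}
Rescale so that $b=1$, and shift $X$ upward so that $\E X=0$. Then $X\in[-p,1-p]$ for some $p\in[0,1]$. From here on we use only convexity. Since $\E X=\E G$, we may subtract an affine function from $u$ so that $u(-1)=u(1)=0$. Then $u\le0$ on $[-1,1]$ and $u\ge0$ elsewhere, and
\[
\E u(X)\le(1-p)\,u(-p)+p\,u(1-p)\le\frac12\int_{-1}^1u(t)\,dt\le\E u(G).
\]
The first inequality bounds $u$ by its chord. The second is Jensen's inequality on $[-1,1-2p]$ and $[1-2p,1]$, whose midpoints are $-p$ and $1-p$. The third holds because the density of $G$ is less than $1/2$.
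\end{proof}

The agent's actions depend on $\Mc$ only through the outcomes it has seen, so the likelihood factorizes. Hence, given everything the agent has observed or sampled up to any step, the $R_x$ and $P_x$ are still independent and Dirichlet, with the observed counts added to their parameters. Our second fact compares the resulting predictions with those of RLSVI.

\begin{lemma}\label{lem:predict}
Suppose that $\kappa\ge\beta$, and let $v\in\Real^S$. After $k$ outcomes at $x$, the posterior expectation of $r+v(s')$ for the next outcome equals
\[
m_k(v)+\frac{\kappa}{k+\kappa}\,\eta\qquad\text{for some }\eta\in[\min v-1,\ \max v].
\]
\end{lemma}

\begin{proof}
Let $c$ be the vector of next-state counts. The posterior mean of $P_x$ is $(c+\alpha^P_x)/(k+\one^\top\alpha^P_x)$, which is at least $c/(k+\kappa)$ in every coordinate. It therefore equals $(c+\kappa q)/(k+\kappa)$ for some probability vector $q$. The same argument applies to $R_x$. Thus $\eta$ is the sum of $q^\top v$ and a number in $[-1,0]$.
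\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Split the shortfall in episode $l$ as
\[
V^*_0(s_{l0})-\sum_h r_{lh}
=\underbrace{V^*_0(s_{l0})-\tilde V^l_0(s_{l0})}_{\Delta^{\rm opt}_l}
+\underbrace{\tilde V^l_0(s_{l0})-\textstyle\sum_h r_{lh}}_{\Delta^{\rm conc}_l}.
\]
Since $s_{l0}$ is drawn independently, the next lemma gives $\E\Delta^{\rm opt}_l\le0$.

\begin{lemma}\label{lem:optimism}
For every episode $l$ and state $s_0$, $\ \E[V^*_0(s_0)\mid\Hc_l]\le\E[\tilde V^l_0(s_0)\mid\Hc_l]$.
\end{lemma}

\begin{proof}
For $l=0$ we have $V^*_0\le0=\tilde V^0_0$, so let $l\ge1$ and condition on $\Hc_l$. Turn the recursion \eqref{eq:rlsvi} into \eqref{eq:true} by replacing the update at one triple at a time, in order of decreasing $h$. It suffices to show that no replacement increases the expectation of the value computed for $s_0$ in period $0$.

Consider the replacement at $x=(s,a,h)$. Condition also on $(R_y,P_y,\xi^l_y)$ for all $y\ne x$, which leaves the law of $(R_x,P_x,\xi^l_x)$ unchanged. All later periods have been replaced already, so the update at $x$ is applied to the fixed vector $v=V^*_{h+1}\in[1-H,0]^S$. The value computed for $s_0$ is a fixed function $u$ of the result of this update. It is built from maxima and from affine maps whose weights are nonnegative and sum to at most one. Hence $u$ is convex, nondecreasing and $1$-Lipschitz.

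Extend the $n$ observed outcomes at $x$ by imaginary ones, drawn independently from $R_x$ and $P_x$. For $k\ge n$, write $m_k=m_k(v)$ and
\[
\psi_k=\E\,u\Big(m_k+\frac{\sigma\,\xi^l_x}{\sqrt{k+\kappa}}\Big).
\]
The expected value before the replacement is $\psi_n$. The $m_k$ are bounded and tend to $Q^*_h(s,a)$ by the law of large numbers, so the expected value after the replacement is $\lim_k\psi_k$. We show that $\psi_{k+1}\le\psi_k$.

Put $t=k+\kappa$. Given $\xi^l_x$ and the first $k$ outcomes, the increment
\[
m_{k+1}-m_k=\frac{r^{(k+1)}+v(s^{(k+1)})-m_k}{t+1}
\]
has nonpositive mean by Lemma~\ref{lem:predict}, because $v\le0$. It lies in an interval of length $H/(t+1)\le\sigma/\sqrt{t(t+1)}$. By Lemma~\ref{lem:bounded}, with an independent $G\sim N(0,1)$,
\begin{equation}\label{eq:step}
\psi_{k+1}\le\E\,u\Big(m_k+\frac{\sigma\,G}{\sqrt{t(t+1)}}+\frac{\sigma\,\xi^l_x}{\sqrt{t+1}}\Big)=\psi_k,
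\end{equation}
where the equality holds because $\frac1{t(t+1)}+\frac1{t+1}=\frac1t$.
\end{proof}

We turn to $\Delta^{\rm conc}_l$. Let $Z$ be the largest of the $SAT$ numbers $|\xi^l_x|$ with $l<L$. Jensen's inequality gives $e^{z\E Z}\le\E e^{zZ}\le2SAT\,e^{z^2/2}=e^{z^2}$, so $\E Z\le z$. Put $B=1+Z/\sqrt\lambda$. Every noise term in \eqref{eq:rlsvi} has size at most $\sigma Z/\sqrt\kappa=B-1$, so $\|\tilde V^l_h\|_\infty\le(H-h)B$ by backward induction.

Because actions are greedy, $\Delta^{\rm conc}_l$ telescopes:
\[
\Delta^{\rm conc}_l=\sum_{h=0}^{H-1}\delta_{lh},\qquad
\delta_{lh}=\tilde Q^l_h(s_{lh},a_{lh})-r_{lh}-\tilde V^l_{h+1}(s_{l,h+1}).
\]
Let $\Fc_{lh}$ be everything the agent has observed or sampled up to and including the choice of $a_{lh}$. It determines $\tilde V^l_{h+1}$, and it contains the same $n$ outcomes at $(s_{lh},a_{lh},h)$ that were used in \eqref{eq:rlsvi}. Apply Lemma~\ref{lem:predict} with $v=\tilde V^l_{h+1}$. The two terms $m_n(v)$ cancel, so almost surely
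\begin{equation}\label{eq:local}
\E[\delta_{lh}\mid\Fc_{lh}]\le\frac{\sigma Z}{\sqrt{n+\kappa}}+\frac{\kappa}{n+\kappa}\big(1+(H-1)B\big).
\end{equation}
If $x$ is visited $N_x$ times in all, then $n$ runs through $0,\dots,N_x-1$ on these visits. Separating the term $n=0$ and comparing the others with an integral gives
\begin{equation}\label{eq:count}
\sum_{n<N_x}\frac{\sigma Z}{\sqrt{n+\kappa}}\le B-1+2\sigma Z\sqrt{N_x},\qquad
\sum_{n<N_x}\frac{\kappa}{n+\kappa}\le D:=1+\kappa\log\big(1+\tfrac T\kappa\big).
\end{equation}
Since $D\ge1$, the right side of \eqref{eq:local} sums over the visits to $x$ to at most $2\sigma Z\sqrt{N_x}+HBD$. There are $HSA$ triples and $\sum_xN_x=T$, so $\sum_x\sqrt{N_x}\le\sqrt{HSAT}$. Therefore
\[
\E[\reg(T,\Mc)]\le\sum_{l<L}\E\Delta^{\rm conc}_l\le\E\big[2\sigma Z\sqrt{HSAT}+H^2SA\,BD\big],
\]
and \eqref{eq:main} follows from $\E Z\le z$. \qed

\section{Closing remarks}

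Although we did not need the Gaussian--Dirichlet lemma, step \eqref{eq:step} proves it too. For $v\in[0,1]^N$ and $P\sim\mathrm{Dirichlet}(\alpha)$, take $\sigma=1$ and $\kappa=\one^\top\alpha$, and let $m_k$ be the posterior mean of $P^\top v$ after $k$ draws from $P$. Then $\psi_0\ge\lim_k\psi_k$ says that $N(\alpha^\top v/\kappa,\,1/\kappa)$ is stochastically optimistic for $P^\top v$. The original restriction $\one^\top\alpha\ge2$ is not required.

The wider parameter range also allows a bound with no lower-order term. If $\beta\ge1$, take $\sigma=H$ and $\lambda=\beta/H^2$, which matches the regularization to the prior as in \citet{deep}. The second term of \eqref{eq:main} is then $C=\tilde O(\beta H^3SA)$. Regret never exceeds $T$, and $\min(T,C)\le\sqrt{TC}$, so the expected regret is $\tilde O(\sqrt{\beta H^3SAT})$ for every $T$.

\appendix

\section{What the $\tilde O$ notation must hide}\label{app:necessary}

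This appendix rules out two stronger readings of the original theorem.

First, no sublinear bound holds uniformly over all admissible $\lambda$ and $\sigma$. Take $H=S=1$ and $A=2$, with uniform priors on the mean rewards, and fix $T$. As either parameter tends to infinity, \eqref{eq:rlsvi} gives $\sqrt\lambda\,\tilde Q^l_0(s,a)\to\xi^l_x$. The actions cease to depend on the data, and the expected regret tends to $(\frac23-\frac12)T$.

Second, even with both parameters at their thresholds, the lower-order term cannot be dropped.

\begin{proposition}
Let $S=1$, $A=2$, $\lambda=2$ and $\sigma=\sqrt{H^2+1}$. For every large even $H$, there are a prior with $\one^\top\alpha^R_x=\one^\top\alpha^P_x=1$ for all $x$ and a time $T=O(H^4\log H)$ such that
\[
\E[\reg(T,\Mc)]=\Omega\big(H^4/\sqrt{\log H}\big),\qquad\text{whereas}\qquad\sqrt{H^3SAT}=O\big(H^{7/2}\sqrt{\log H}\big).
\]
\end{proposition}

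\begin{proof}
Consider the deterministic MDP in which every reward is $-1$, except that action $1$ earns $0$ in periods $h<H/2$. For fixed $T$, regret is continuous in the reward probabilities, and Dirichlet priors of total mass one can be concentrated arbitrarily near this MDP. So it suffices to bound the regret of this MDP, which is the expected number of plays of action $2$ in periods $h<H/2$.

Take $L=\lceil10\kappa H\log H\rceil$, where $\kappa=2(H^2+1)$. Then $z=O(\sqrt{\log H})$ and $D=(2+o(1))\kappa\log H$. We work on the event $Z\le2z$, which has probability at least $1/2$ by Markov's inequality.

In a given episode, let $n_h(a)$ be the number of earlier plays of action $a$ in period $h$. Put $d_h(a)=\kappa/(n_h(a)+\kappa)$, and write $d_h$ for its value at the action played. By \eqref{eq:count}, the sum of $d_h$ over all periods and episodes is at most $2HD\le L/2$. Hence some episode has $\sum_hd_h\le1/2$, and we fix one. Writing $r_h(a)$ for the reward, \eqref{eq:rlsvi} becomes
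\[
\tilde Q_h(a)=\big(1-d_h(a)\big)\big(r_h(a)+\tilde V_{h+1}\big)+w_h(a),\qquad|w_h(a)|\le Z\sqrt{d_h(a)}\le Z.
\]
Unroll this along the actions played. Every reward receives weight at least $1-\sum_hd_h\ge1/2$, and the noise contributes at most $Z\sum_h\sqrt{d_h}\le Z\sqrt H$. Thus, for $h\le H/2$ and large $H$,
\[
\tilde V_h\le-H/4+Z\sqrt H\le-H/5.
\]
For $h<H/2$, the action played has a value at least $\tilde Q_h(2)$. This gives $(d_h(2)-d_h)\,|\tilde V_{h+1}|\le1+2Z$, and so $d_h(2)\le d_h+5(1+2Z)/H$. Summing, $\sum_{h<H/2}d_h(2)\le3+5Z\le3+10z$. By the Cauchy--Schwarz inequality,
\[
\sum_{h<H/2}n_h(2)=\sum_{h<H/2}\frac{\kappa}{d_h(2)}-\frac{\kappa H}{2}
\ge\frac{\kappa\,(H/2)^2}{3+10z}-\frac{\kappa H}{2}
=\Omega\Big(\frac{H^4}{\sqrt{\log H}}\Big).\qedhere
\]
\end{proof}

\end{document}
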